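# Saturation at Smoothness 5/2 for Exponential Family Sieves When the Density May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential family sieves for a periodic density $f$ on $[0,1]$ when $\sqrt f$, rather than $\log f$, lies in a Besov ball $\mathcal B^\gamma_{p,q}(R)$. Let $p\ge2$, $0<\gamma\ne5/2$, $R$ be large enough and $\alpha=\min(\gamma,5/2)$. We prove that the smallest worst-case Hellinger error of a $k$-dimensional exponential family, with arbitrary sufficient statistics, is of order $k^{-\alpha}$. The Fourier basis and compactly supported wavelets with three vanishing moments attain it. For these bases, with a Poisson prior on $k$ and, for instance, Student coefficients, the worst-case posterior rate is exactly $(\log n/n)^{\alpha/(2\alpha+1)}$. With the same prior on $k$, no other basis or coefficient prior improves the order of the worst-case average Kullback-Leibler risk. The adaptive Poisson priors of Rivoirard and Rousseau (2012) concentrate at the exact rate $(\log n/n)^{5/12}$ at the analytic density $\frac83\sin^4(\pi x)$. We also treat $p<2$ when $\gamma>1/p$.

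**Keywords:** exponential families, sieve priors, posterior lower bounds, saturation, widths, Besov balls

## 1 Introduction

Exponential families of growing dimension are a standard tool in density estimation. Since Barron and Sheu (1991), their theory has measured the regularity of a density $f$ through $\log f$. This makes the approximation problem linear, but it excludes densities with zeros, and the constants deteriorate as $\inf f$ decreases. The Hellinger loss, in which the posterior theory of Ghosal et al. (2000) is formulated, calls for no such restriction: what matters for it is the regularity of $\sqrt f$. We ask whether exponential families keep their rates when only $\sqrt f$ is smooth. In the range of Besov indices described below, they do so up to smoothness $5/2$, and beyond it no choice of sufficient statistics improves the worst-case approximation error.

We observe an i.i.d. sample $X^n=(X_1,\dots,X_n)$ from a density $f_0$ on $[0,1)$. All functions are extended with period one. Given any sequence $\Phi=(\phi_\lambda)_{\lambda\ge1}$ of real measurable functions, put
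$$\mathcal F_k=\Big\{f_\theta=\exp\Big(\sum_{\lambda=1}^k\theta_\lambda\phi_\lambda-c(\theta)\Big):\ \theta\in\mathbb R^k,\ c(\theta)<\infty\Big\},$$
where $c(\theta)$ is the normalizing constant. We call $\Phi$ a *standard basis* in two cases:

- the Fourier basis, $\phi_{2m-1}=\sqrt2\sin(2\pi m\,\cdot)$ and $\phi_{2m}=\sqrt2\cos(2\pi m\,\cdot)$, for which we set $r=\infty$;
- a periodized orthonormal wavelet basis, $\phi_{2^j+l}=\varphi_{jl}$ for $0\le l<2^j$, whose scaling function and wavelet $\varphi$ are bounded and compactly supported, with $\int x^m\varphi(x)dx=0$ for $0\le m<r$ and $r\ge3$.

Rivoirard and Rousseau (2012) put a prior on $k$ and independent priors on the Fourier or wavelet coefficients. For a Poisson prior on $k$, they obtain the adaptive rate $(\log n/n)^{\gamma/(2\gamma+1)}$ when $\log f_0$ is bounded and lies in $\mathcal B^\gamma_{p,q}(R)$, with $p\ge2$ and $\gamma>1/2$. They allow polynomial tails for the coefficients when $\gamma>1$, and they leave $p<2$ open. Related results are due to Scricciolo (2006) and Arbel et al. (2013). Later, Gao and Zhou (2016) removed the logarithm with block priors, Agapiou and Castillo (2024) obtained adaptation from heavy tails, and Dolera et al. (2026) treated Sobolev losses. In density estimation, all these works assume that the log-density is regular.

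Other parametrizations can accommodate zeros. Norets and Petterson (2026) use squared polynomial series and adapt, up to a logarithm, to every smoothness of a bounded square root. The obstruction found here therefore comes from the exponential form of the model. To our knowledge, neither the upper bound below $5/2$ nor the lower bound for arbitrary sufficient statistics was known.

Several ingredients are borrowed. Correcting a function before convolving it with a positive kernel, and truncating the correction from below, is a device of Kruijer et al. (2010). To control the truncation we combine a classical sublevel set estimate (see Carbery et al. (1999)) with the bound on quadratic variation by a Besov norm due to Peetre (1976). The resulting threshold is a second-order analogue of the threshold $3/2$ for the map $u\mapsto|u|$ on $\mathbb L_2$-Sobolev spaces (Bourdaud and Meyer (1991)). Our lower bounds use ranks and sign patterns, as is usual for widths; see Malykhin (2022) for such arguments when large errors on small sets are allowed. The tests use the bounded likelihood ratio transform of Baraud and Birgé (2018). Posterior lower bounds come from discarding a set of very small prior mass, as in Castillo (2008).

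Section 2 describes the priors and states the results, which are proved in Section 3. Section 4 discusses their scope. The Appendix contains a two-sided concentration theorem, the facts on function spaces that we need, and the proof of the main technical lemma.

**Notation:** For densities $f_1,f_2$ we write
$$h(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_2,\quad K(f_1,f_2)=\int f_1\log\frac{f_1}{f_2},\quad V(f_1,f_2)=\int f_1\log^2\frac{f_1}{f_2},$$
and $h(f,\mathcal F_k)=\inf_{f_\theta\in\mathcal F_k}h(f,f_\theta)$. Norms of periodic functions are taken over $[0,1]$, and convolutions over $\mathbb R$. The positive and negative parts of $u$ are $u_+$ and $u_-$. The letters $c,C$ denote positive constants that may vary between occurrences. They never depend on $n$, $k$, $j$ or the particular member of the class of densities considered.

## 2 Prior models, approximation and concentration rates

For $\gamma>0$, $R>0$ and $1\le p,q\le\infty$, define
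$$\mathcal H=\{f\text{ a density}:\ \sqrt f\in\mathcal B^\gamma_{p,q}(R)\},\qquad \gamma'=\gamma-\Big(\frac1p-\frac12\Big)_+,\qquad\alpha=\min\Big(\gamma',\frac52\Big).$$
The Besov norm $\|\cdot\|_{\gamma,p,q}$ is fixed in Section 5.2. Members of $\mathcal H$ may vanish, even on intervals, and may be unbounded if $\gamma<1/p$. Since $\mathcal B^\gamma_{p,q}$ is a Banach algebra for $\gamma>1/p$, each class of Rivoirard and Rousseau (2012) is contained in such a class with the same indices. When $\gamma'>0$, the Hellinger entropy of $\mathcal H$ is $O(\epsilon^{-1/\gamma})$, so some estimator attains the rate $n^{-\gamma/(2\gamma+1)}$ on it (Birgé (1983)).

The extremal density in our problem is
$$f_*(x)=\tfrac83\sin^4(\pi x).$$
Upper and lower bounds over $\mathcal H$ use, respectively, the conditions

- **(U)** $\gamma'>0$ and $\gamma'\ne5/2$;
- **(L)** $R\ge\max(2,\|\sqrt{f_*}\|_{\gamma,p,q})$, and either $p\ge2$ or $\gamma\ge1/p$.

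**Theorem 2.1.**

*(i) Let $\Phi$ be a standard basis and assume (U). For every $f\in\mathcal H$ and $k\ge2$ there is $f_\theta\in\mathcal F_k$ with*
$$h^2(f,f_\theta)+K(f,f_\theta)+V(f,f_\theta)\le Ck^{-2\alpha},\qquad\|\theta\|_{\ell_2}\le C\log k.$$

*(ii) For every $\Phi$ and all integers $k,N\ge1$, the set of $a\in[0,1)$ such that*
$$h\big(f_*(\cdot-a),\mathcal F_k\big)<\tfrac1{32}(40N)^{-5/2}$$
*has Lebesgue measure at most $2(k+1)/N$. For a standard basis, $h(f_*,\mathcal F_k)\ge ck^{-5/2}$.*

*(iii) Under (L) there is $c>0$, not depending on $\Phi$, such that $\sup_{f\in\mathcal H}h(f,\mathcal F_k)\ge ck^{-\alpha}$ for every $\Phi$ and every $k\ge1$.*

Under (U) and (L) we thus have
$$\inf_\Phi\ \sup_{f\in\mathcal H}\ h(f,\mathcal F_k)\asymp k^{-\min(\gamma',5/2)},$$
and the standard bases are optimal among all sufficient statistics. By comparison, trigonometric polynomials approximate $\sqrt f$ at the rate $k^{-\gamma'}$ for every $\gamma'>0$. The quantity $k^{-5/2}$ is the order of the $\mathbb L_2$-norm of $x^2$ on $[0,1/k]$. Part (ii) says that no family can resolve a double zero of $\sqrt f$ on a much finer scale at most locations. Part (i) says that no other configuration of zeros lowers the threshold.

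We now describe the priors. The dimension $k$ has a law $\nu$ such that, for all large $k$,
$$e^{-c_1kL(k)}\le\nu(k)\le e^{-c_2kL(k)},$$
where $L=\log$ (Poisson type) or $L=1$ (geometric type). The resulting prior $\pi$ on densities satisfies
$$\pi(\mathcal F_k^c)\le C_3e^{-c_3kL(k)},\qquad k\ge1.\tag{1}$$
Given $k$, the variables $\theta_\lambda/\sqrt{\tau_\lambda}$, $\lambda\le k$, are i.i.d. with density $g$, where $\tau_\lambda=\tau_0\lambda^{-2\beta}$. With $p_*>0$ fixed, we distinguish two cases.

**[Case (P)]** $g(x)\ge c(1+|x|)^{-p_*}$ for all $x$, and $\beta\ge0$.

**[Case (E)]** $g(x)\ge c\exp(-C|x|^{p_*})$ for all $x$, and $0\le\beta\le\min(1,1/2+1/p_*)$.

Case (P) includes the Cauchy and Student laws. Case (E) includes the Gaussian and Laplace laws, and all the coefficient priors in Corollary 2.1 of Rivoirard and Rousseau (2012), their adaptation result. No upper bound on $g$ is needed.

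For $a>0$ put
$$\epsilon_n(a)=\Big(\frac{\log n}{n}\Big)^{\frac a{2a+1}},\qquad s_n=\frac{\log n}{L(n)}.$$
We say that the posterior has *index $a$* on a class $\mathcal C$ if there are $m,M>0$ and densities $f_n\in\mathcal C$ such that
$$\sup_{f_0\in\mathcal C}\mathbb E_{f_0}\,\pi\big\{h(f_0,f_\theta)>M\sqrt{s_n}\,\epsilon_n(a)\mid X^n\big\}\to0,\tag{2}$$
$$\mathbb E_{f_n}\,\pi\big\{h(f_n,f_\theta)\le m\,s_n^{-a}\,\epsilon_n(a)\mid X^n\big\}\to0.\tag{3}$$
For priors of Poisson type $s_n=1$, so $\epsilon_n(a)$ is then the exact worst-case rate, including the logarithm.

**Theorem 2.2.** *Let $\Phi$ be a standard basis.*

*(i) Consider case (P), or case (E) with $\beta<1/\max(2,p_*)$. Under (U), (2) holds for $\mathcal C=\mathcal H$ and $a=\alpha$. If (L) also holds, the posterior has index $\alpha$ on $\mathcal H$.*

*(ii) In cases (P) and (E), the posterior has index $5/2$ on the singleton $\{f_*\}$.*

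*(iii) Let $1\le p<2$, $\gamma>1/p$ and $\gamma'<r$. In cases (P) and (E), the posterior has index $\gamma'$ on the class of densities with $\log f\in\mathcal B^\gamma_{p,q}(R)$, for every $R>0$.*

The priors do not depend on $(\gamma,p,q,R)$. For $p\ge2$ and $0<\gamma<5/2$, part (i) gives the Hellinger rate of Rivoirard and Rousseau (2012) with no lower or upper bound on $f_0$. By part (ii), their adaptive Poisson priors have rate exactly $(\log n/n)^{5/12}$ at a density whose square root is a trigonometric polynomial of degree one. Part (iii) answers their question on $p<2$, for $\gamma>1/p$ and for their own priors and classes: the minimax rate is missed by a power of $n$. Agapiou and Wang (2024) found the corresponding loss for Gaussian priors.

The last result shows that changing the basis or the coefficient prior does not remove the saturation. Let $\hat f_i$ be the posterior mean density after $i$ observations, and define the average risk
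$$\mathcal R_n(f,\pi)=\frac1n\sum_{i=0}^{n-1}\mathbb E_fK(f,\hat f_i).$$

**Theorem 2.3.** *Assume (L). There are $c>0$ and $n_0$, depending only on $\mathcal H$ and the constants in (1), such that for $n\ge n_0$, every $\Phi$ and every prior $\pi$ satisfying (1),*
$$\sup_{f\in\mathcal H}\mathcal R_n(f,\pi)\ge c\,s_n^{-1}\epsilon_n(\alpha)^2.$$
*Under (U), the priors of Theorem 2.2(i) satisfy $\sup_{f\in\mathcal H}\mathcal R_n(f,\pi)\le C\epsilon_n(\alpha)^2$ for large $n$.*

In the lower bound the coefficients may be dependent, and both $\Phi$ and $\pi$ may depend on $n$ and on $\mathcal H$.

## 3 Proofs of the theorems

### 3.1 Proof of Theorem 2.1(i)

Let $\rho=\sqrt f$ and $u_j=S_j\rho=\sum_{i\le j}\Delta_i\rho$, with the Littlewood-Paley operators of Section 5.2. By (15),
$$\|\Delta_j\rho\|_2+\|\rho-u_j\|_2\le C2^{-j\gamma'}.\tag{4}$$
Call a positive periodic $C^3$ function $G$ *$j$-regular* if
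$$|G^{(m)}|\le C2^{jm}G\quad(m\le3),\qquad G(x)\le C(1+2^j|x-y|)^6G(y)\quad(x,y\in\mathbb R).\tag{5}$$
We approximate $\rho$ by a $j$-regular function and then project its logarithm. The threshold $5/2$ enters through the following lemma, proved in Section 5.3.

**Lemma 3.1.** *Let $u=\sum_{i=0}^jy_i$, where $y_i$ is a real trigonometric polynomial of degree at most $2^i$. There is an absolute constant $C$ such that, for all $t>0$,*
$$\|(t^2u''-u)_+\|_2\le2\|u_-\|_2+Ct^{5/2}\sum_{i=0}^j2^{5i/2}\|y_i\|_2.$$

**A regular approximation.** Let $\kappa$ be the probability density on $\mathbb R$ proportional to $(1+x^2)^{-3}$. Put $\kappa_j=2^j\kappa(2^j\cdot)$ and $b=\frac12\int x^2\kappa(x)dx$, and define
$$w_j=u_j-b4^{-j}u_j'',\qquad \eta_j=(\rho/2-w_j)_++8^{-j},\qquad G_j=\kappa_j*(w_j+\eta_j).$$
We have $w_j+\eta_j\ge\rho/2+8^{-j}$. Also, $|\kappa^{(m)}|\le C\kappa$ for $m\le3$ and $\kappa(x)\le C(1+|x-y|)^6\kappa(y)$. Hence $G_j$ is $j$-regular and
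$$G_j\ge\tfrac12\kappa_j*\rho+8^{-j}.\tag{6}$$

With $t^2=2b4^{-j}$,
$$\rho/2-w_j=\tfrac12(\rho-u_j)+\tfrac12(t^2u_j''-u_j).$$
Since $\rho\ge0$, we have $(u_j)_-\le|\rho-u_j|$. Lemma 3.1, (4) and $\gamma'\ne5/2$ give
$$\|\eta_j\|_2\le C2^{-j\gamma'}+C2^{-5j/2}\sum_{i\le j}2^{i(5/2-\gamma')}+8^{-j}\le C2^{-j\alpha}.$$

The map $u_j\mapsto\kappa_j*w_j$ multiplies the Fourier coefficient of frequency $l$ by $(1+b\xi^2)\int\cos(\xi x)\kappa(x)dx$, where $\xi=2\pi l2^{-j}\in[-2\pi,2\pi]$. This factor is $1+O(\xi^4)$, because $\kappa$ has a finite fourth moment. Therefore
$$\|\kappa_j*w_j-u_j\|_2\le C2^{-4j}\|u_j^{(4)}\|_2\le C2^{-j\alpha}.$$

Now write $G_j-u_j=(\kappa_j*w_j-u_j)+\kappa_j*\eta_j$. The first term is a trigonometric polynomial of degree at most $2^j$, and the second can be differentiated on the kernel. Thus $\|(G_j-u_j)^{(m)}\|_2\le C2^{j(m-\alpha)}$ for $0\le m\le3$. Together with (4), this yields
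$$\|G_j-\rho\|_2\le C2^{-j\alpha},\qquad\|(G_j-G_{j-1})^{(m)}\|_2\le C2^{j(m-\alpha)}\quad(0\le m\le3).\tag{7}$$
Finally, $\|w_j+\eta_j\|_1=\|G_j\|_1\le C$, and the periodization of $\kappa_j$ is at most $C2^j$. So $8^{-j}\le G_j\le C2^j$.

**Weighted smoothness of the logarithm.** Put $Q(G)=G\,(\log G)'''$. Then $Q(G)=F(G,G',G'',G''')$, where
$$F(y_0,y_1,y_2,y_3)=y_3-\frac{3y_1y_2}{y_0}+\frac{2y_1^3}{y_0^2}.$$
On the convex cone $\{y_0>0,\ |y_m|\le C2^{jm}y_0\text{ for }m=1,2,3\}$, differentiation gives $|\partial F/\partial y_m|\le C2^{j(3-m)}$ for $0\le m\le3$. At every point, the vectors of derivatives of both $G_j$ and $G_{j-1}$ lie in this cone. By the mean value theorem and (7),
$$\|Q(G_j)-Q(G_{j-1})\|_2\le C\sum_{m=0}^32^{j(3-m)}\|(G_j-G_{j-1})^{(m)}\|_2\le C2^{j(3-\alpha)}.$$
As $\|Q(G_0)\|_2\le C\|G_0\|_2\le C$ and $\alpha<3$, summation gives $\|Q(G_j)\|_2\le C2^{j(3-\alpha)}$.

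Let $T=P_j\log G_j$, where $P_j$ is the approximation operator of Section 5.2. It lies in the span of $1,\phi_1,\dots,\phi_{2^{j+1}}$. Lemma 5.2 and (7) imply
$$\|T-\log G_j\|_\infty\le C,\qquad\|e^T-\rho\|_2\le C2^{-j\alpha}.\tag{8}$$

**The three divergences.** Define $\sqrt{f_\theta}=e^T/\|e^T\|_2$, so that $\theta_\lambda=2\langle T,\phi_\lambda\rangle$ and $\|\theta\|_{\ell_2}\le2\|T\|_2\le C(j+1)$. Since $\|\rho\|_2=1$,
$$h(f,f_\theta)\le2\|e^T-\rho\|_2,\qquad\sqrt{f_\theta}\ge\frac{e^T}{1+\|e^T-\rho\|_2}.\tag{9}$$
Put $z=\rho/\sqrt{f_\theta}$. The quantities $h^2$, $V$ and $K$ are the integrals against $f_\theta$ of $(z-1)^2$, $4z^2\log^2z$ and $z^2\log z^2-z^2+1$. Comparing these functions gives, for any $D\ge1$,
$$K\le C(h^2+V),\qquad V\le C_Dh^2+4\int_{\{z>2D\}}f\log^2z.\tag{10}$$

It remains to bound the last integral. The kernel of $S_i$ is bounded in absolute value by $C\kappa_i$, and $\kappa_{j+l}\le2^l\kappa_j$. By (6), (8) and (9), there is a constant $D\ge1$ with
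$$|u_{j+l}|\le C2^l\,\kappa_j*\rho\le D2^l\sqrt{f_\theta},\qquad l\ge0.$$
On $\{z>2^{l+1}D\}$ we therefore have $\rho\le2|\rho-u_{j+l}|$. Splitting according to $2^{l+1}D<z\le2^{l+2}D$, we get
$$\int_{\{z>2D\}}f\log^2z\le C\sum_{l\ge0}(1+l)^2\|\rho-u_{j+l}\|_2^2\le C4^{-j\alpha}.$$
Choosing $j$ with $2^{j+1}\le k<2^{j+2}$ completes the proof. ∎

### 3.2 Proof of Theorem 2.1(ii)

Let $W$ be the span of $1,\phi_1,\dots,\phi_k$, regarded as functions defined at every point. The measure bound is trivial for $N\le4$, so let $N>4$. Put $\delta=1/(40N)$ and $\epsilon=\delta^{5/2}/32$.

Fix $a_0$, and set $a_l=a_0+l/N$ and $\rho_l(x)=\sin^2\pi(x-a_l)$ for $0\le l<N$. Let $J$ be the set of $l$ for which $h(f_*(\cdot-a_l),\mathcal F_k)<\epsilon$. We shall prove that $|J|\le2(k+1)$. The set in the theorem is open, so integration over $a_0$ then gives the bound on its measure.

For each $l\in J$ there is $v_l\in W$ with $\|e^{v_l}-\rho_l\|_2\le\epsilon$. We show that at least half of these functions are linearly independent, using the functionals
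$$\Lambda_{i,t}v=v(a_i+t)-2v(a_i+2t)+v(a_i+3t),\qquad t\in[\delta,2\delta].$$

**The exact logarithms.** The identity $\sin x\sin3x=\sin^22x-\sin^2x$ gives
$$\Lambda_{i,t}\log\rho_i=2\log\Big(1-\frac1{4\cos^2\pi t}\Big)\le2\log\frac34<-\frac12.$$
Suppose that $a_l$ is at circular distance $m/N$ from $a_i$, with $m\ge1$. On $[a_i,a_i+6\delta]$ the distance to $a_l$ is at least $m/(2N)$, so
$$|(\log\rho_l)''|=\frac{2\pi^2}{\sin^2\pi(\cdot-a_l)}\le\frac{2\pi^2N^2}{m^2}.$$
A second difference of step $t$ is at most $t^2$ times the supremum of the second derivative. Consequently
$$\sum_{l\ne i}|\Lambda_{i,t}\log\rho_l|\le2\sum_{m\ge1}\frac{8\pi^2N^2\delta^2}{m^2}=\frac{\pi^4}{600}<\frac14.$$

**The errors.** The $v_l$ may be arbitrarily inaccurate on small sets, which we avoid by the choice of $t$. Put
$$e_l=\Big|\frac{e^{v_l}}{\rho_l}-1\Big|,\qquad E_i(t)=\sum_{l\in J}\sum_{m=1}^3e_l(a_i+mt).$$
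The arcs $[a_i+\delta,a_i+6\delta]$ are disjoint, and their union $U$ is at distance at least $\delta$ from each $a_l$. At distance $d$ from $a_l$ we have $\rho_l\ge4d^2$, so $\int_U\rho_l^{-2}\le\delta^{-3}/24$. By the Cauchy-Schwarz inequality,
$$\sum_{i\in J}\frac1\delta\int_\delta^{2\delta}E_i(t)\,dt\le\frac3\delta\sum_{l\in J}\int_Ue_l\le|J|\,\epsilon\,\delta^{-5/2}=\frac{|J|}{32}.$$
Hence there is $I\subset J$ with $|I|\ge|J|/2$ such that each $i\in I$ admits a $t_i$ with $E_i(t_i)\le1/16$. At the corresponding points $|v_l-\log\rho_l|\le2e_l$, so
$$\sum_{l\in J}|\Lambda_{i,t_i}(v_l-\log\rho_l)|\le4E_i(t_i)\le\tfrac14.$$
The matrix $(\Lambda_{i,t_i}v_l)_{i,l\in I}$ is thus strictly diagonally dominant, and so invertible. It follows that $|J|/2\le|I|\le\dim W\le k+1$.

**Standard bases.** In the Fourier case $\mathcal F_{2k}$ contains $\mathcal F_k$ and is invariant under translation. The bound just proved, applied to $\mathcal F_{2k}$ with $N=4(2k+1)$, gives the claim.

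In the wavelet case, let $W_0$ be the span of the restrictions to $[0,1]$ of the constants and of the integer translates of the scaling function. It is a finite-dimensional space of bounded functions. For $f_\theta\in\mathcal F_{2^j-1}$, the function $w(y)=\log\big(4^j\sqrt{f_\theta}(2^{-j}y)\big)$ belongs to $W_0$, and
$$2^{5j}h^2(f_*,f_\theta)\ge\int_0^1\big(4^j\sqrt{f_*}(2^{-j}y)-e^{w(y)}\big)^2dy.$$
Suppose that the left side tends to zero along a sequence with $j\to\infty$. The corresponding functions $w$ then converge in measure to $\log(\sqrt{8/3}\,\pi^2y^2)$, which is unbounded. This is impossible, since finite-dimensional spaces are closed under convergence in measure. Thus $\liminf_j2^{5j/2}h(f_*,\mathcal F_{2^j-1})>0$, and monotonicity in $k$ concludes the proof. ∎

### 3.3 Proof of Theorem 2.1(iii)

Under (L), all translates of $f_*$ belong to $\mathcal H$. Part (ii) with $N=4(k+1)$ gives the lower bound $ck^{-5/2}$. It remains to prove the lower bound $ck^{-\gamma'}$.

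Let $N=16(k+1)$. Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. For $\omega\in\Omega\subset\{0,1\}^N$, put
$$\rho_\omega=1+A\sum_{i=0}^{N-1}\omega_i\psi(N\cdot-i),\qquad f_\omega=\rho_\omega^2/\|\rho_\omega\|_2^2.$$
With a small constant $\eta\in(0,1]$, we choose

- if $p\ge2$: $\Omega=\{0,1\}^N$, $A=\eta N^{-\gamma}$ and $\epsilon=A/32$;
- if $p<2$: $\Omega$ the set of unit vectors, $A=\eta N^{1/p-\gamma}$ and $\epsilon=A/(32\sqrt N)$.

In both cases $A\le1$, $\epsilon=\eta N^{-\gamma'}/32$ and $1\le\|\rho_\omega\|_2\le2$. By (16), $\|\rho_\omega\|_{\gamma,p,q}\le2$ for small $\eta$, so $f_\omega\in\mathcal H$.

Suppose that $h(f_\omega,\mathcal F_k)<\epsilon$ for all $\omega\in\Omega$. Then there are $v_\omega\in W$ with $\|e^{v_\omega}-\rho_\omega\|_2\le2\epsilon$. Averaging over $t\in[1/4,3/4]$, we find points $x_i=(i+t)/N$ such that
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\sum_i\big(e^{v_\omega(x_i)}-1-A\omega_i\big)^2\le8N\epsilon^2.\tag{11}$$

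**The case $p\ge2$.** Let $\hat\omega_i$ be the indicator of $v_\omega(x_i)>\log(1+A/2)$. Each index with $\hat\omega_i\ne\omega_i$ contributes at least $A^2/4$ to the inner sum in (11). Hence at least half of the $\omega$ are within Hamming distance $N/16$ of $\hat\omega$.

The sets $\{v>0\}$, $v\in W$, have VC dimension at most $k+1=N/16$. By Sauer's lemma, there are at most $\sum_{i\le N/16}\binom Ni\le(16e)^{N/16}$ possible vectors $\hat\omega$. The same number bounds the size of a Hamming ball of radius $N/16$. Thus $2^{N-1}\le(16e)^{N/8}$, which is false for $N\ge32$.

**The case $p<2$.** Index the unit vectors by $l$ and put $D_{il}=e^{v_l(x_i)}-1-A\mathbb 1_{i=l}$. By (11), $\sum_{i,l}D_{il}^2\le NA^2/128$. At most $N/32$ entries therefore exceed $1/2$ in absolute value. Delete every index $l$ whose column contains such an entry.

The remaining principal submatrix $B$ of $(v_l(x_i))$ has order at least $31N/32$ and rank at most $N/16$. The logarithm is 2-Lipschitz on $[1/2,\infty)$, so in Frobenius norm
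$$\|B-\log(1+A)\,\mathrm{Id}\|_F^2\le NA^2/32.$$
On the other hand, the kernel of $B$ has dimension at least $29N/32$, and $\log(1+A)\ge A/2$. The left side is thus at least $29NA^2/128$, a contradiction. ∎

### 3.4 Proof of Theorem 2.2

We verify conditions (A) and (B) of Theorem 5.1, with $a=\alpha$, $5/2$ and $\gamma'$ in parts (i), (ii) and (iii) respectively. Write $\epsilon_n=\epsilon_n(a)$. Choose $j$ with $2^j\le(n/\log n)^{1/(2a+1)}<2^{j+1}$ and set $k=2^{j+1}$. Then $k^{-a}\asymp\epsilon_n$ and $k\log n\asymp n\epsilon_n^2$.

**Approximating parameters.** We first find $\theta^*\in\mathbb R^k$ with
$$(K+V)(f_0,f_{\theta^*})\le C\epsilon_n^2,\qquad\|\theta^*\|_{\ell_2}\le C\log k.\tag{12}$$
In part (i), this is Theorem 2.1(i). In parts (ii) and (iii) we obtain in addition
$$\sum_{2^i\le\lambda<2^{i+1}}(\theta^*_\lambda)^2\le C2^{-i},\qquad i\ge0.\tag{13}$$

For (ii), take $G=\sqrt{8/3}\,(\sin^4\pi x+16^{-j})^{1/2}$ and $d(x)=\operatorname{dist}(x,\mathbb Z)+2^{-j}$. Then
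$$G\asymp d^2,\qquad|G^{(m)}|\le Cd^{-m}G\ \ (m\le3),\qquad0\le G-\sqrt{f_*}\le C16^{-j}d^{-2}.$$
So $G$ is $j$-regular, $\|Q(G)\|_2\le C\|1/d\|_2\le C2^{j/2}$, and $\|G-\sqrt{f_*}\|_2\le C2^{-5j/2}$. By Lemma 5.2, $T=P_j\log G$ satisfies $\|e^T-\sqrt{f_*}\|_2\le C2^{-5j/2}$ and $\sqrt{f_*}\le Ce^T$. Normalizing $e^T$ as in (9) gives a bounded ratio $z$, so (10) bounds $K+V$ as required.

Moreover, $\log G$ is a 2-Lipschitz function of $\log|\sin\pi x|$. The Fourier coefficients of the latter are $O(1/|l|)$, so its $\mathbb L_2$-modulus of continuity is $O(t^{1/2})$. The same then holds for $\log G$, uniformly in $j$. Now (18) gives (13), and hence the norm bound in (12).

For (iii), $v=\log f_0$ is bounded in $\mathcal B^{\gamma'}_{2,\infty}$ with $\gamma'>1/2$. It is therefore uniformly bounded, with $\mathbb L_2$-modulus of continuity $O(t^{1/2})$. Also $\|v-P_jv\|_2\le C2^{-j\gamma'}$, since $\gamma'<r$. The function $T=P_jv/2$ is bounded, so $\|e^T-\sqrt{f_0}\|_2\le C2^{-j\gamma'}$. Again (9), (10) and (18) give (12) and (13).

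**Condition (A).** Consider the cube of $\theta\in\mathbb R^k$ with $\max_\lambda|\theta_\lambda-\theta^*_\lambda|\le n^{-3}$. Since $\|\phi_\lambda\|_\infty\le C\sqrt\lambda$, on this cube $\|\log f_\theta-\log f_{\theta^*}\|_\infty\le C/n$, and so $(K+V)(f_0,f_\theta)\le C\epsilon_n^2$.

Both $\nu(k)$ and the volume of the cube are at least $e^{-Ck\log n}$. It suffices to obtain the same lower bound for the conditional prior density on the cube. In case (P), each of its $k$ factors is at least $n^{-C}$ by (12). In case (E), since $0\le\beta\le1$, the density is at least $\exp(-Ck-C\Sigma)$, where
$$\Sigma=\sum_{\lambda\le k}\lambda^{\beta p_*}|\theta^*_\lambda|^{p_*}.$$

In part (i), comparison of the $\ell_{p_*}$ and $\ell_2$ norms gives
$$\Sigma\le Ck^{\beta p_*+(1-p_*/2)_+}(\log k)^{p_*}\le Ck,$$
because $\beta<1/\max(2,p_*)$ makes the exponent smaller than one. In parts (ii) and (iii), the same comparison on each block of (13) gives
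$$\Sigma\le C\sum_{i\le j+1}2^{i[(\beta-1/2)p_*+(1-p_*/2)_+]}\le Ck,$$
because the bracket is at most one when $\beta\le\min(1,1/2+1/p_*)$. This proves (A).

**Condition (B).** For parts (i) and (ii), this is Theorem 2.1(iii) and (ii). For part (iii), use the densities $f_\omega$ of Section 3.3 with $p<2$; that argument applies to every $\gamma\ge1/p$. The function $\log f_\omega$ is the sum of a constant of size at most $2A$ and one dilated copy of $2\log(1+A\psi)$. The latter has $C^m$-norm $O(A)$ for each $m$. By (16), $\|\log f_\omega\|_{\gamma,p,q}\le C\eta\le R$ for small $\eta$. ∎

### 3.5 Proof of Theorem 2.3

Let $\mathbb M_n=\int\mathbb P^n_{f'}\,d\pi(f')$ be the marginal law of the sample. The chain rule for relative entropy gives $n\mathcal R_n(f,\pi)=K(\mathbb P_f^n,\mathbb M_n)$; see Yang and Barron (1999) for this identity and for the argument used in the upper bound.

Take $k=\lfloor\eta(n/\log n)^{1/(2\alpha+1)}\rfloor$. By Theorem 2.1(iii), some $f\in\mathcal H$ satisfies $h(f,\mathcal F_k)>\epsilon:=ck^{-\alpha}$. For a small constant $\eta$ we have $n\epsilon^2\ge C_0k\log n$, so Lemma 5.1 provides a test $\zeta$ of $f$ against the whole of $\mathcal F_k$. For large $n$, the event $E=\{\zeta=0\}$ satisfies
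$$\mathbb P_f^n(E)\ge\tfrac12,\qquad\mathbb M_n(E)\le C_3e^{-c_3kL(k)}+e^{-c_0n\epsilon^2}.$$
The data processing inequality now yields
$$K(\mathbb P_f^n,\mathbb M_n)\ge\mathbb P_f^n(E)\log\frac1{\mathbb M_n(E)}-\log2\ge ckL(k)\ge c\,n\,s_n^{-1}\epsilon_n(\alpha)^2.$$
None of the constants depends on $\Phi$.

For the upper bound, let $B_n=B_n(f)$ be the set in condition (A), which was verified in Section 3.4. Restricting the mixture to $B_n$ and using Jensen's inequality,
$$K(\mathbb P_f^n,\mathbb M_n)\le-\log\pi(B_n)+n\sup_{f'\in B_n}K(f,f')\le Cn\epsilon_n(\alpha)^2.\qquad∎$$

## 4 Conclusions

For $p\ge2$, the role of the assumption that $\log f_0$ is bounded depends on the smoothness. Below $5/2$, smoothness of $\sqrt{f_0}$ can replace it at no cost in the rate, provided the coefficient prior is sufficiently diffuse. Above $5/2$ it cannot, and the cause lies in the exponential families themselves. Strict positivity without a uniform lower bound does not help: densities proportional to $(\sin^2\pi(x-a)+\delta)^2$ converge in Hellinger distance to translates of $f_*$ as $\delta\to0$.

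Some cases remain open. At $\gamma'=5/2$ the lower bounds hold, while the upper bounds follow by inclusion only with exponents below $5/2$. For $p<2$ and $\gamma<1/p$ we have no matching lower bound. For light-tailed coefficients with $\beta\ge1/\max(2,p_*)$, we have not determined the rate over the whole class $\mathcal H$. For arbitrary bases, the statistical lower bound concerns the average Kullback-Leibler risk; the Hellinger posterior lower bounds of Theorem 2.2 are for standard bases. Finally, our results concern one exponential family in each dimension. They do not cover procedures that select among many families of the same dimension, such as free-knot log-splines.

## 5 Appendix

### 5.1 A two-sided result for posterior concentration

In this section $\Phi$ is arbitrary. The following tests cover all of $\mathcal F_k$, with no bound on the coefficients. This is why we need no upper bound on the tails of $g$.

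**Lemma 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. If $f_0$ is a density, $n\ge3$ and $n\epsilon^2\ge C_0k\log n$, there is a test $\zeta\in\{0,1\}$ such that*
$$\mathbb E_{f_0}\zeta\le2e^{-c_0n\epsilon^2},\qquad\sup_{f\in\mathcal F_k:\ h(f_0,f)>\epsilon}\mathbb E_f(1-\zeta)\le e^{-c_0n\epsilon^2}.$$

**Proof.** For $f\in\mathcal F_k$ put $\xi_f=(\sqrt f-\sqrt{f_0})/(\sqrt f+\sqrt{f_0})$. Then $|\xi_f|\le1$ and
$$\mathbb E_f\xi_f-\mathbb E_{f_0}\xi_f=h^2(f_0,f),\qquad\max(\mathbb E_f\xi_f^2,\mathbb E_{f_0}\xi_f^2)\le h^2(f_0,f).\tag{14}$$
On $\{f_0>0\}$ we have $\xi_f=\tanh(\frac14\log f-\frac14\log f_0)$, and $\log f$ ranges in a space of dimension at most $k+1$. This class is VC-subgraph of index at most $k+3$. Its $\mathbb L_2$-covering numbers at radius $\delta<1$, for any probability measure on $\{f_0>0\}$, are therefore at most $(C/\delta)^{Ck}$ (van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

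Let $Z$ be the supremum of $|n^{-1}\sum_i\xi_f(X_i)-\mathbb E_{f_0}\xi_f|$ over a subclass on which $\mathbb E_{f_0}\xi_f^2\le\sigma^2\le1$. By continuity in $(\theta,c(\theta))\in\mathbb R^{k+1}$, this is a countable supremum. Under $f_0$, the maximal inequality of Giné and Guillou (2001, Proposition 2.1) and Talagrand's inequality (Bousquet (2002)) give
$$\mathbb EZ\le C\Big(\sigma\sqrt{\frac{k\log(C/\sigma)}n}+\frac{k\log(C/\sigma)}n\Big),\qquad\mathbb P\Big\{Z>2\mathbb EZ+C\Big(\sigma\sqrt{\frac xn}+\frac xn\Big)\Big\}\le e^{-x}.$$

For $l\ge0$ put $\delta_l=2^l\epsilon$. Let $Z_l$ correspond to the shell $\delta_l<h(f_0,f)\le2\delta_l$, with $\sigma=\min(2\delta_l,1)\ge n^{-1/2}$; empty shells are ignored. If $C_0$ is large, then $\mathbb EZ_l\le\delta_l^2/8$ and $\mathbb P(Z_l>\delta_l^2/2)\le e^{-cn\delta_l^2}$. Set $\zeta=1$ if $Z_l>\delta_l^2/2$ for some $l$. Summation over $l$ gives the first bound.

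If $f$ belongs to one of the shells and $\zeta=0$, then (14) implies
$$n^{-1}\sum_i\xi_f(X_i)-\mathbb E_f\xi_f\le-h^2(f_0,f)/2.$$
Bernstein's inequality under $f$, with the variance bound in (14), gives the second bound. ∎

**Theorem 5.1.** *Let $\pi$ satisfy (1), let $\mathcal C$ be a class of densities, and write $\epsilon_n=\epsilon_n(a)$ for some $a>0$. Consider the conditions:*

- *(A) For all large $n$ and all $f_0\in\mathcal C$, the set $B_n(f_0)=\{f:(K+V)(f_0,f)\le C\epsilon_n^2\}$ has prior mass at least $e^{-Cn\epsilon_n^2}$.*
- *(B) For all $k\ge1$, $\sup_{f\in\mathcal C}h(f,\mathcal F_k)\ge ck^{-a}$.*

*Then (A) implies (2), and (A) and (B) together imply (3).*

**Proof.** Let $D_n=\int\prod_i(f/f_0)(X_i)\,d\pi(f)$. We bound it as in Lemma 8.1 of Ghosal et al. (2000). Jensen's inequality gives $\log D_n\ge\log\pi(B_n)-\sum_iY_i$, where $Y_i=\int\log(f_0/f)(X_i)\,d\pi(f\mid B_n)$. The first two moments of $Y_i$ are at most $C\epsilon_n^2$. By Chebyshev's inequality, $D_n\ge e^{-C_4n\epsilon_n^2}$ outside an event of probability at most $C/(n\epsilon_n^2)$. By Fubini's theorem, for any set $S$ and any test $\zeta$,
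$$\mathbb E_{f_0}\pi(S\mid X^n)\le\frac C{n\epsilon_n^2}+\mathbb E_{f_0}\zeta+e^{C_4n\epsilon_n^2}\int_S\mathbb E_f(1-\zeta)\,d\pi(f).$$

Let $l_n=\lceil C_5n\epsilon_n^2/L(n)\rceil$, so that $L(l_n)\asymp L(n)$. Take $S=\mathcal F_{l_n}^c$ and $\zeta=0$. For $C_5$ large, (1) shows that $\mathbb E_{f_0}\pi(\mathcal F_{l_n}^c\mid X^n)\to0$, uniformly over $\mathcal C$.

Next take $S=\{f\in\mathcal F_{l_n}:h(f_0,f)>M\sqrt{s_n}\epsilon_n\}$. For $M$ large, we have $nM^2s_n\epsilon_n^2\ge C_0l_n\log n$ and $c_0M^2>C_4$. The test of Lemma 5.1 then proves (2).

Under (B), choose $f_n\in\mathcal C$ with $h(f_n,\mathcal F_{l_n})\ge\frac c2l_n^{-a}$. Since $l_n^{-a}\asymp s_n^{-a}\epsilon_n$, the ball in (3) is contained in $\mathcal F_{l_n}^c$ when $m$ is small. This proves (3). ∎

### 5.2 Besov spaces and approximation operators

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $S_j$ multiply the Fourier coefficient of frequency $l$ by $\chi(l2^{-j})$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$ for $j\ge1$. We use the translation invariant norm
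$$\|u\|_{\gamma,p,q}=\big\|(2^{j\gamma}\|\Delta_ju\|_p)_{j\ge0}\big\|_{\ell_q},$$
which is equivalent to the usual Besov norms, and $\mathcal B^\gamma_{p,q}(R)$ is its ball of radius $R$. Hölder's inequality for $p\ge2$ and Nikolskii's inequality for $p<2$ give
$$\|\Delta_ju\|_2\le C2^{-j\gamma'}\|u\|_{\gamma,p,q}.\tag{15}$$
For $j\ge1$ and an integer $m>\gamma$, we have $\|\Delta_ju\|_p\le C\min(\|u\|_p,2^{-jm}\|u^{(m)}\|_p)$. Hence, for a smooth $\psi$ supported in $(0,1)$ and $\omega\in\{0,1\}^N$,
$$\Big\|\sum_{i=0}^{N-1}\omega_i\psi(N\cdot-i)\Big\|_{\gamma,p,q}\le C\|\psi\|_{C^m}N^\gamma\Big(\frac1N\sum_i\omega_i\Big)^{1/p}.\tag{16}$$

For the Fourier basis, let $P_j=S_j$. For wavelets, let $P_j$ be the orthogonal projection on the span of $1,\phi_1,\dots,\phi_{2^j-1}$. In both cases $P_j$ preserves constants and multiplies each basis coefficient by a number in $[0,1]$, which is zero for $\lambda>2^{j+1}$. Moreover $P_jv(x)=\int_{\mathbb R}P_j(x,y)v(y)dy$, where
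$$|P_j(x,y)|\le C2^j(1+2^j|x-y|)^{-11},\tag{17}$$
and the kernel reproduces polynomials of degree less than $r$. One also has $\|v-P_jv\|_2\le C2^{-js}\|v\|_{s,2,\infty}$ for $0<s<r$. For wavelets these facts are in Chapters 8 and 9 of Härdle et al. (1998).

If $\|v(\cdot+t)-v\|_2\le C|t|^{1/2}$ for all $t$, then (17) and Minkowski's inequality give $\|v-P_iv\|_2\le C2^{-i/2}$. Since $P_0v$ is constant and $P_iv$ has no coefficient beyond $2^{i+1}$, it follows that, for all $i$ and $j$,
$$\sum_{2^i\le\lambda<2^{i+1}}\langle P_jv,\phi_\lambda\rangle^2\le\sum_{\lambda\ge2^i}\langle v,\phi_\lambda\rangle^2\le C2^{-i}.\tag{18}$$

**Lemma 5.2.** *If $G$ is $j$-regular and $T=P_j\log G$, then*
$$\|T-\log G\|_\infty\le C,\qquad\|e^T-G\|_2\le C8^{-j}\|G\,(\log G)'''\|_2,$$
*where $C$ depends only on the basis and the constants in (5).*

**Proof.** Let $v=\log G$, and expand $v(y)$ to second order at $x$, with integral remainder. The kernel reproduces the quadratic part. By (17) and Fubini's theorem,
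$$|T(x)-v(x)|\le C4^{-j}\int_{\mathbb R}(1+2^j|x-y|)^{-8}|v'''(y)|\,dy.$$
The first condition in (5) gives $|v'''|\le C8^j$, which proves the uniform bound. Hence $|e^T-G|\le CG|T-v|$, and the second condition in (5) gives
$$|e^{T(x)}-G(x)|\le C4^{-j}\int_{\mathbb R}(1+2^j|x-y|)^{-2}G(y)|v'''(y)|\,dy.$$
Young's inequality concludes the proof. ∎

### 5.3 Proof of Lemma 3.1

Let $E=\{|u|<t^2u''\}$. At a point outside $E$ where $t^2u''>u$, we have $u\le-t^2u''$. It follows that $u<0$ and $t^2u''-u\le2u_-$ there. Therefore
$$(t^2u''-u)_+\le2u_-+2t^2u''\,\mathbb 1_E.\tag{19}$$

For a periodic function $v$, let $[v]^2$ be the supremum of $\sum_i(v(b_i)-v(a_i))^2$ over finite families of arcs $[a_i,b_i]$ of the circle with disjoint interiors. Then $[\,\cdot\,]$ is a seminorm. The inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives $[v]^2\le4\|v\|_2\|v'\|_2$ for $v\in C^1$. Applying this to each $y_i''$, we get
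$$[u'']\le C\sum_{i\le j}2^{5i/2}\|y_i\|_2.\tag{20}$$

For $A\in\{2^l:l\in\mathbb Z\}$, consider the components of $\{u''>A/2\}$ on which $u''$ reaches $A$, and let $N_A$ be their number. Since $\int_0^1u''=0$, each component is a proper arc. It contains a subarc along which $u''$ goes from $A/2$ to $A$, staying strictly between these values in the interior. These subarcs have disjoint interiors, even for different values of $A$. Hence
$$\sum_AN_AA^2\le4[u'']^2.$$

Put $E_A=E\cap\{A\le u''<2A\}$. We claim that $E_A$ has measure at most $8t$ within each component. Otherwise it contains three points of that component with successive gaps $d_1,d_2>4t$. The second divided difference of $u$ at these points exceeds $A/4$, because $u''>A/2$ between them. But $|u|<2At^2$ at the three points, so the same divided difference is at most $4At^2/(d_1d_2)<A/4$. This contradiction proves the claim.

Summing over components and levels,
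$$\int_E(u'')^2\le\sum_AN_A\cdot8t\cdot4A^2\le128\,t\,[u'']^2.$$
Together with (19) and (20), this proves the lemma. ∎

## References

Agapiou, S. and Castillo, I. (2024). "Heavy-tailed Bayesian nonparametric adaptation." *Annals of Statistics*, 52: 1433–1459.

Agapiou, S. and Wang, S. (2024). "Laplace priors and spatial inhomogeneity in Bayesian inverse problems." *Bernoulli*, 30: 878–910.

Arbel, J., Gayraud, G., and Rousseau, J. (2013). "Bayesian optimal adaptive estimation using a sieve prior." *Scandinavian Journal of Statistics*, 40: 549–570.

Baraud, Y. and Birgé, L. (2018). "Rho-estimators revisited: general theory and applications." *Annals of Statistics*, 46: 3767–3804.

Barron, A. R. and Sheu, C.-H. (1991). "Approximation of density functions by sequences of exponential families." *Annals of Statistics*, 19: 1347–1369.

Birgé, L. (1983). "Approximation dans les espaces métriques et théorie de l'estimation." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65: 181–237.

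Bourdaud, G. and Meyer, Y. (1991). "Fonctions qui opèrent sur les espaces de Sobolev." *Journal of Functional Analysis*, 97: 351–360.

Bousquet, O. (2002). "A Bennett concentration inequality and its application to suprema of empirical processes." *Comptes Rendus Mathématique*, 334: 495–500.

Carbery, A., Christ, M., and Wright, J. (1999). "Multidimensional van der Corput and sublevel set estimates." *Journal of the American Mathematical Society*, 12: 981–1015.

Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors." *Electronic Journal of Statistics*, 2: 1281–1299.

Dolera, E., Favaro, S., and Giordano, M. (2026). "Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families." arXiv:2608.11130.

Gao, C. and Zhou, H. H. (2016). "Rate exact Bayesian adaptation with modified block priors." *Annals of Statistics*, 44: 318–345.

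Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *Annals of Statistics*, 28: 500–531.

Giné, E. and Guillou, A. (2001). "On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals." *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37: 503–522.

Härdle, W., Kerkyacharian, G., Picard, D., and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. New York: Springer.

Kruijer, W., Rousseau, J., and van der Vaart, A. W. (2010). "Adaptive Bayesian density estimation with location-scale mixtures." *Electronic Journal of Statistics*, 4: 1225–1257.

Malykhin, Y. (2022). "Widths and rigidity." arXiv:2205.03453.

Norets, A. and Petterson, M. S. (2026). "Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials." arXiv:2610.39177.

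Peetre, J. (1976). *New Thoughts on Besov Spaces*. Durham: Duke University Mathematics Series.

Rivoirard, V. and Rousseau, J. (2012). "Posterior concentration rates for infinite dimensional exponential families." *Bayesian Analysis*, 7: 311–334.

Scricciolo, C. (2006). "Convergence rates for Bayesian density estimation of infinite-dimensional exponential families." *Annals of Statistics*, 34: 2897–2920.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Yang, Y. and Barron, A. (1999). "Information-theoretic determination of minimax rates of convergence." *Annals of Statistics*, 27: 1564–1599.
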